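# On the Flatness Bias of Sharpness-Aware Minimization in Normalized Networks: An Exact Hyperparameter Law with a Radius-Independent Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the perturbation radius $\rho$ of Sharpness-Aware Minimization (SAM) lowers the largest Hessian eigenvalue $\lambda_{\max}$ of the trained model. The usual explanation is that a larger radius selects a flatter minimum. We determine both the size and the cause of this effect for smooth normalized networks, without linearizing the model. When gradient noise persists, mini-batch SAM obeys a cube-root law with an exact constant: $\lambda_{\max}$ scales as $\sqrt[3]{b/(\rho^2\eta^2t^2)}$, where $b$ is the batch size, $\eta$ is the learning rate, and $t$ is the step. This holds for every fixed $\eta$, outside an event whose probability is at most quadratic in the ratio of $\rho$ to the initial weight scale. With weak weight decay $\mu$, the law saturates at $\sqrt[3]{b\mu^2/\rho^2}$. At interpolating minima it becomes a square-root law. These laws are caused by growth of the weight norm. Over a window of radii that can be arbitrarily wide, we prove that the predictor follows one curve, which does not depend on $\rho$, $\eta$, $\mu$, or the rule used to adapt $\rho$. A radius sweep can therefore give a rank correlation of $-1$ between $\rho$ and $\lambda_{\max}$ while all runs learn the same function to any prescribed accuracy. Fixing the weight norm makes the speed along the curve proportional to $\rho$.

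## 1 Introduction

Flatness of the training loss is a standard explanation for generalization, and SAM (Foret et al. 2021) is the best-known optimizer built on it. Its main hyperparameter is the radius $\rho$. Deng and Pang (2026) asked how $\rho$ combines with the batch size and learning rate to set the sharpness of the solution. For a linearized model near an interpolating minimum, they derived $\lambda_{\max}\le\sqrt[3]{b\Gamma/(2\rho\eta^2)}$, where $\Gamma$ bounds the gradient norm. Across 900 trained networks, they found that $\lambda_{\max}$ falls as $\rho$ grows. They left nonlinear models, other losses, and non-interpolating problems open.

The available theory has three main branches: (1) stability conditions at a given point (Long and Bartlett 2024; Zhou et al. 2025; Deng and Pang 2026); (2) drift along a manifold of minima (Bartlett, Long, and Bousquet 2023; Wen, Ma, and Li 2023); and (3) stochastic differential equations on bounded time intervals (Compagnoni et al. 2023; Luo et al. 2025). Two gaps remain:

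- These results do not give the value that $\lambda_{\max}$ reaches in a long mini-batch run. The bound above is one-sided, and its gradient norm itself depends on the hyperparameters.
- They do not say whether a fall in $\lambda_{\max}$ reflects a change in the learned function.

We close both gaps for networks whose trained weights are scale-invariant, the standard model of networks with normalization layers. Write $w_t=r_t\theta_t$ with $\|\theta_t\|=1$. The direction $\theta_t$ determines the predictor, and $\lambda_{\max}(w_t)=\lambda_{\max}(\theta_t)/r_t^2$. An SGD gradient is orthogonal to $w_t$. A SAM gradient is orthogonal to the perturbed point instead, so it increases $r_t$ at first order in $\eta$. Under the conditions of Theorem 3, once weight decay balances this growth,

$$
\theta_t\approx\theta^*,\qquad 
\lambda_{\max}(w_t)\approx\lambda_{\max}(\theta^*)\sqrt[3]{\frac{b\,\mu^2}{\rho^2\,\sigma(\theta^*)^2}}. \tag{1}
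$$

Here $\sigma$ measures per-sample gradient noise, and $\theta^*$ depends on none of $\rho,\eta,\mu$.

Our contributions are the following:

- We prove two-sided laws for $\lambda_{\max}$ on nonconvex losses: asymptotically at every fixed learning rate (Theorem 1), from the first step with weight decay (Theorem 2), and under interpolation (Theorem 4).
- We prove that, within an explicit window, the radius does not select the predictor (Theorem 3). This covers adaptive rules such as TLC-SAM and holds for exponentially long times.
- We show that a perfect correlation between $\rho$ and $\lambda_{\max}$ need not indicate different predictors, and that fixing the norm restores the effect of $\rho$ on the speed of regularization.

## 2 Related Works

### 2.1 SAM and flat minima

Hochreiter and Schmidhuber (1997) and Keskar et al. (2017) linked flatness to generalization. Dinh et al. (2017) observed that rescaling weights changes the Hessian without changing the function. Kaur, Cohen, and Lipton (2022) noted that such a rescaling is artificial, and gave experiments on unnormalized networks in which SAM lowers $\lambda_{\max}$ without raising accuracy. We prove that on normalized networks SAM itself performs the rescaling, and we compute its size.

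### 2.2 Understanding SAM

Wen, Ma, and Li (2023) showed that, for small $\eta$ and $\rho$ and on a bounded rescaled horizon, SAM descends $\lambda_{\max}$ with full batches and the Hessian trace with single samples. Compagnoni et al. (2023) and Luo et al. (2025) identified the penalty $\rho\,\mathbb E\|\nabla\mathcal L_{\mathcal B}\|$ for noisy gradients. The regularizers that appear below are theirs. Our results concern the long-run behavior, in which the factor $\rho$ cancels. With a constant radius, SAM need not converge on general losses (Si and Yun 2023; Adly and Le 2026), whereas Theorem 1 gives convergence of the direction to the critical set. Li, Zhang, and He (2024) and Cao, Atarashi, and Kashima (2025) studied how SAM balances the factors of multilinear models, which have a different symmetry.

The closest precedents concern normalization without SAM. Arora, Li, and Lyu (2019) showed that norm growth tunes the effective step size of SGD. Van Laarhoven (2017) and Wan et al. (2021) described the equilibrium norm under weight decay. On the time scale $1/(\eta\mu)$, Lyu, Li, and Arora (2022) obtained a sharpness-reduction flow for gradient descent, and Li, Wang, and Yu (2022) obtained a limiting diffusion for SGD. We use their separation of norm and direction, and the idea of tracking a projection onto the minima (Li, Wang, and Arora 2022). In those works the norm grows at second order in $\eta$. SAM's first-order term changes the exponents and removes the diffusion from the limit.

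## 3 Theoretical Evidence

### 3.1 Background and Preliminaries

**Notation and Setup.** The parameters consist of blocks $w=(w^1,\dots,w^m)$. Let $\Omega$ be the set where no block is zero, and let $\mathbb S=\{w\in\Omega:\|w\|=1\}$. The training loss is $\mathcal L=\frac1n\sum_i\ell_i$, its Hessian is $H$, and $\lambda_{\max}(w)$ is the top eigenvalue of $H(w)$. The batches $\mathcal B_t$ are independent, and each contains $b$ indices drawn uniformly with replacement. We write $\mathcal L_{\mathcal B}$ and $H_{\mathcal B}$ for batch averages. A factor $(1\pm\delta)$ denotes a number in $[1-\delta,1+\delta]$. For $\theta\in\mathbb S$, define

$$
\Gamma(\theta)=\mathbb E\|\nabla\mathcal L_{\mathcal B}(\theta)\|,\qquad
\sigma(\theta)=\sqrt b\;\mathbb E\|\nabla\mathcal L_{\mathcal B}(\theta)-\nabla\mathcal L(\theta)\|.
$$

The triangle inequality gives

$$|\Gamma-\sigma/\sqrt b|\le\|\nabla\mathcal L\|.\tag{2}$$

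The size of $\sigma$ is independent of $b$ up to constants. Let $V_k=\frac1n\sum_i\|\nabla\ell_i-\nabla\mathcal L\|^k$. The batch noise has second moment $V_2/b$ and fourth moment at most $3V_4/b^2$. When $V_2>0$, Hölder's inequality gives $V_2^{3/2}/\sqrt{3V_4}\le\sigma\le\sqrt{V_2}$.

**Sharpness-Aware Minimization.** With weight decay $\mu\ge0$ and $q=1-\eta\mu>0$, the update is

$$
w_{t+1}=q\,w_t-\eta\nabla\mathcal L_{\mathcal B_t}(w_t+\rho_tu_t),\qquad
u_t=\frac{\nabla\mathcal L_{\mathcal B_t}(w_t)}{\|\nabla\mathcal L_{\mathcal B_t}(w_t)\|}. \tag{3}
$$

We set $u_t=0$ if the batch gradient vanishes. The radius $\rho_t$ may be any function of the past with values in $[\rho_-,\rho_+]\subset(0,\infty)$.

**Assumption 1.** Each $\ell_i$ is smooth on $\Omega$. The network output, and hence each $\ell_i$, is unchanged when any block is multiplied by a positive number.

**Assumption 2.** For every $w\in\Omega$ and every block $j$, some sample $i$ has $\nabla_{w^j}\ell_i(w)\ne0$.

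**Remark.** Assumption 2 says that the sample gradients never all vanish. Only Theorems 1 and 2 use it. Both assumptions hold for the logistic loss and the two-layer normalized network

$$f(x;w)=\sum_ja_j\,\varphi\big(\langle w^j,x\rangle/\|w^j\|_\Sigma\big),$$

with fixed $a_j\neq0$, $\Sigma\succ0$, smooth $\varphi$ with $\varphi'>0$, and inputs that are not all parallel. Indeed, $\nabla_{w^j}\ell_i$ can vanish only if $x_i$ is a multiple of $\Sigma w^j$.

### 3.2 Flatness bias of SAM

Put $r_t=\|w_t\|$ and $\theta_t=w_t/r_t$. Assumption 1 gives

$$H(w_t)=H(\theta_t)/r_t^2.\tag{4}$$

A law for $r_t$ therefore applies to the entire Hessian spectrum. Define the effective step size, effective radius, and rescaled SAM gradient by

$$\gamma_t=\frac{\eta}{qr_t^2},\qquad \alpha_t=\frac{\rho_t}{r_t},\qquad v_t=\nabla\mathcal L_{\mathcal B_t}(\theta_t+\alpha_tu_t).$$

**Lemma 1.** (Norm identity of SAM.) Under Assumption 1, iterates started in $\Omega$ remain in $\Omega$, and

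$$
w_{t+1}=qr_t(\theta_t-\gamma_tv_t),\qquad
r_{t+1}^2=q^2r_t^2\big(1+2\gamma_t\alpha_t\langle u_t,v_t\rangle+\gamma_t^2\|v_t\|^2\big). \tag{5}
$$

The middle term, approximately $2\gamma_t\alpha_t\|\nabla\mathcal L_{\mathcal B_t}(\theta_t)\|$, is absent for SGD. To describe the direction, we need one definition.

**Definition 1.** (Regular manifold.) A connected smooth embedded submanifold $\mathcal M\subset\mathbb S$ of positive codimension is *regular* if:

1. $\nabla\mathcal L(\theta)=0$ and $\ker H(\theta)=T_\theta\mathcal M\oplus\mathbb R\theta$ for every $\theta\in\mathcal M$;
2. each batch gradient vanishes either everywhere or nowhere on $\mathcal M$, and at least one vanishes nowhere.

The first condition is the usual nondegeneracy condition for a manifold of critical points. The second makes $\sigma$ smooth and positive on $\mathcal M$. We write $\nabla_{\mathcal M}$ for the gradient on $\mathcal M$, and $\bar\theta_t$ for the point of $\mathcal M$ nearest to $\theta_t$.

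**Theorem 1.** (Cube-root law at every learning rate.) Let Assumptions 1 and 2 hold, let $\mu=0$, and let $\eta>0$ be arbitrary. Let $\mathcal G$ be the event that every block norm tends to infinity.

(a) $\mathbb P(\mathcal G)\ge1-C_0\,\rho_+^2/\min_j\|w_0^j\|^2$, where $C_0$ depends only on the losses and $b$.

(b) Almost surely on $\mathcal G$, the training loss converges, $\nabla\mathcal L(\theta_t)\to0$, and

$$
\lambda_{\max}(w_t)=(1+o(1))\,\lambda_{\max}(\theta_t)\sqrt[3]{\frac{b}{9\eta^2\big(\sum_{k<t}\rho_k\sigma(\theta_k)\big)^2}}. \tag{6}
$$

(c) Let $\mathcal M$ be regular. Almost surely on the part of $\mathcal G$ where all limit points of $\theta_t$ lie in $\mathcal M$, these points are critical for $\sigma|_{\mathcal M}$, and $\sigma(\theta_t)$ has a limit $\sigma_\infty>0$. If the radius is a constant $\rho$, the cube root in (6) can be replaced by $\sqrt[3]{b/(9\rho^2\eta^2t^2\sigma_\infty^2)}$, and

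$$
\bar\theta_{t+1}=\bar\theta_t-\frac{1+o(1)}{3t}\nabla_{\mathcal M}\log\sigma(\bar\theta_t)+e_t,\qquad \sum_te_t\ \text{converges}. \tag{7}
$$

**Remark.** Parts (a) and (b) assume nothing about the shape of the critical set. The powers $b^{1/3}\eta^{-2/3}$ match those displayed by Deng and Pang (2026), while the radius appears as $\rho^{-2/3}$. In contrast, the drift in (7) contains neither $\rho$ nor $\eta$. A larger radius pushes harder along $\mathcal M$, but the additional norm growth cancels the gain.

We next add weight decay. With $\rho_-/0=\infty$, set

$$
\bar r=\min\{r_0,(\rho_-/\mu)^{1/3}\},\qquad 
\varepsilon=\frac{\rho_+}{\bar r}+\frac{\eta}{\rho_-\bar r},\qquad
\tau_t=\sum_{k<t}\gamma_k\alpha_k\Gamma(\theta_k).
$$

We call $\tau_t$ the *clock*. For a constant radius, $\varepsilon$ is small exactly in the window

$$
\max\{\eta/r_0,\ (\eta^3\mu)^{1/4}\}\ \ll\ \rho\ \ll\ \min\{r_0,\ \mu^{-1/2}\}. \tag{8}
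$$

The upper restriction keeps the perturbation local. The lower one makes the SAM term in (5) dominate the SGD term. The ratio of the endpoints tends to infinity as $\eta/r_0^2$ and $\eta\mu$ tend to zero.

**Theorem 2.** (Cube-root law with weight decay.) Let Assumptions 1 and 2 hold. Fix $b$, $\theta_0\in\mathbb S$, and $\delta\in(0,1)$. There are $\varepsilon_0,c>0$ such that the following holds for all $\eta,\mu,r_0$ and all radius rules with $\varepsilon\le\varepsilon_0$. With probability at least $1-e^{-c/\varepsilon}$, the clock eventually exceeds $e^{c/\varepsilon}$, and at every step with $\tau_t\le e^{c/\varepsilon}$,

$$
r_t^3=(1\pm\delta)\Big[q^{3t}r_0^3+\frac{3\eta}{\sqrt b}\sum_{k<t}q^{3(t-k)}\rho_k\sigma(\theta_k)\Big], \tag{9}
$$

$$
\Big|\tau_t-t\log\frac1q-\log\frac{r_t}{r_0}\Big|\le\delta(1+\tau_t). \tag{10}
$$

The next theorem describes the predictor. It replaces Assumption 2 by a condition along one path, and places no restriction on depth.

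**Assumption 3.** The gradient flow of $\mathcal L$ from $\theta_0$ converges to a point $X_0$ of a regular manifold $\mathcal M$ of local minima.

Let $X$ solve

$$
\dot X=-\nabla_{\mathcal M}\log\sigma(X),\qquad X(0)=X_0. \tag{11}
$$

This curve depends only on the losses, $b$, and $\theta_0$.

**Theorem 3.** (Radius independence of the predictor.) Let Assumptions 1 and 3 hold, and fix $b$ and $\delta\in(0,1)$. For each statement below there are $\varepsilon_0,c>0$ such that it holds with probability at least $1-e^{-c/\varepsilon}$, for all $\eta,\mu,r_0$ and all radius rules with $\varepsilon\le\varepsilon_0$.

(a) Fix $T$ such that $X$ exists on $[0,T]$. The clock eventually exceeds $T$, equations (9) and (10) hold while $\tau_t\le T$, and

$$\|\theta_t-X(\tau_t)\|\le\delta\qquad\text{whenever }\delta\le\tau_t\le T.\tag{12}$$

(b) Suppose that $X$ converges to a nondegenerate local minimizer $\theta^*$ of $\sigma|_{\mathcal M}$. Then (a) holds with $T=e^{c/\varepsilon}$. Moreover, there is $T_0$, independent of $\rho,\eta,\mu,r_0$, such that for a constant radius and $T_0\le\tau_t\le e^{c/\varepsilon}$,

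$$
\|\theta_t-\theta^*\|\le\delta,\qquad
\lambda_{\max}(w_t)=(1\pm\delta)\,\lambda_{\max}(\theta^*)\sqrt[3]{\frac{b}{9\rho^2\eta^2t_\mu^2\,\sigma(\theta^*)^2}}, \tag{13}
$$

where $t_\mu=\sum_{k=1}^tq^{3k}$.

**Remark.** Without weight decay, $t_\mu=t$. With weight decay, $t_\mu$ saturates near $1/(3\eta\mu)$, which gives (1). By (10), the clock then advances by about $\eta\mu$ per step for every radius in the window. Multiplying $\rho$ by 8 thus divides $\lambda_{\max}$ by 4, while leaving the curve, its endpoint, and the long-run speed along it unchanged to leading order.

Finally, we treat the interpolating setting of Deng and Pang (2026). Let $\ell_i=\frac12(f_i-y_i)^2$ with smooth scalar outputs $f_i$. Let $\mathcal M$ now be the manifold of interpolating points of $\mathbb S$ at which $\nabla f_1,\dots,\nabla f_n$ are linearly independent. If a batch gradient vanishes, take $u_t$ to be a unit vector in $\operatorname{span}\{\nabla f_i(w_t):i\in\mathcal B_t\}$ whenever this span is nonzero. Write $\kappa_t=u_t^\top H_{\mathcal B_t}(\theta_t)u_t$.

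**Theorem 4.** (Square-root law under interpolation.) Let Assumption 1 hold, let $\mu=0$, and fix any $\eta,\rho>0$ and $b$. The following hold almost surely on the event that $r_t\to\infty$ and $\theta_t$ approaches a compact subset of $\mathcal M$.

(a) The numbers $\kappa_t$ eventually lie between positive constants, and

$$
\lambda_{\max}(w_t)=(1+o(1))\frac{\lambda_{\max}(\theta_t)}{2\rho\sqrt{\eta\sum_{k<t}\kappa_k}}. \tag{14}
$$

(b) As $s\to\infty$, $\|\theta_t-\theta_s\|\le C\log(t/s)+o(1)$ uniformly in $t\ge s$. The constant $C$ depends only on the losses, $b$, and the compact subset.

(c) If $b=1$, all limit points are critical for $\operatorname{Tr}H|_{\mathcal M}$, and $t^{-1}\sum_{k<t}\kappa_k$ and $\operatorname{Tr}H(\theta_t)$ have a common limit. Equation (7) holds with drift $-\frac{1+o(1)}{8t}\nabla_{\mathcal M}\log\operatorname{Tr}H$.

If $\mathcal M$ is compact, the probability of this event tends to one as $r_0\to\infty$ and $\operatorname{dist}(\theta_0,\mathcal M)\to0$.

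**Remark.** For a batch of distinct samples, $b\kappa_t$ lies, up to $o(1)$, between the extreme eigenvalues of the Gram matrix $(\langle\nabla f_i,\nabla f_j\rangle)_{ij}$. When repeats are rare, (14) therefore scales as $\sqrt{b/(\rho^2\eta t)}$.

### 3.3 Applying the Theory to SAM Variants

**TLC-SAM.** The controller of Deng and Pang (2026) computes $\rho_t$ from past Taylor errors and clips it to a fixed interval. It is a radius rule in the sense of (3), so Theorems 1–3 apply. Under Theorem 3, it follows the same curve as fixed-radius SAM. By (9), keeping the radius above its initial value increases the norm. Under Theorem 3(b), this lowers $\lambda_{\max}$ at the same endpoint $\theta^*$.

**Other radius rules.** The same conclusion holds for prescribed schedules and for radii learned from earlier batches, provided that $\varepsilon$ is small. Methods that change the perturbation direction, such as ASAM and F-SAM, are not covered.

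## 4 Consequences for the Empirical Evidence

We report no new experiments. The theory does, however, determine the outcome of a radius sweep in its setting.

**Corollary 1.** (Perfect correlation with a common predictor.) Assume the setting of Theorem 3(b). Fix $\eta>0$, radii $\rho_1<\dots<\rho_N$ with $N\ge2$, and $\delta>0$. For all sufficiently large $r_0$ and sufficiently small $\mu\ge0$, there is a common training length $t$ such that, with probability at least $1-\delta$:

1. the Spearman correlation between the radius and $\lambda_{\max}(w_t)$ across the $N$ runs is exactly $-1$;
2. every run satisfies $\|\theta_t-\theta^*\|\le\delta$.

Every continuous test loss is thus nearly constant across the sweep. This does not show that the radius is irrelevant for the networks trained by Deng and Pang (2026), which fall outside our assumptions and whose accuracy does vary with $\rho$. It shows that the correlation alone cannot establish that different minima were selected. For scale-invariant networks, reporting $\|w\|^2\lambda_{\max}(w)$, the spherical sharpness of Lyu, Li, and Arora (2022), removes the rescaling effect.

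## 5 An Example Method Derived from the Theoretical Results: Fixed-Norm SAM

Since norm growth cancels the radius, we can restore its effect by preventing that growth. *Fixed-norm SAM* takes the step (3) with constant $\rho$ and $\mu=0$, then rescales the iterate to norm $r_0$. Controlling the norm of scale-invariant weights is a known device for other optimizers (Heo et al. 2021; Kodryan et al. 2022). For SAM it has the following effect.

**Corollary 2.** (Linear dependence on the radius.) Assume the setting of Theorem 3(b), with $\mu=0$, constant $\rho$, and small $\varepsilon$. There are constants $c,C>0$ such that the following holds with probability at least $1-e^{-c/\varepsilon}$, for all $1\le T\le e^{c/\varepsilon}$. Fixed-norm SAM satisfies (12) and reaches clock $T$ within $CTr_0^3/(\eta\rho)$ steps. Ordinary SAM needs at least $ce^{2T}r_0^3/(\eta\rho)$ steps.

## 6 Conclusions

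For smooth normalized networks, we have determined how the hyperparameters of SAM set the largest Hessian eigenvalue. Persistent gradient noise gives a cube-root law, and interpolation gives a square-root law. Both come from the weight norm. SAM also has a bias on the predictor: with persistent noise, it reduces that noise along the minima. Inside the window (8), this bias is independent of the radius.

The analysis requires smooth losses and scale invariance of all trained parameters. It omits momentum and learning-rate schedules, and its thresholds are not numerical. Theorems 1 and 4 do not exclude saddle points. Under interpolation with $b>1$, we bound the speed of the predictor but do not identify its limiting flow. Networks with unnormalized parameters are a natural next case, particularly because Mueller et al. (2023) found that perturbing only the affine parameters of normalization layers can retain the benefit of SAM.

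# Supplementary Material

We write $\mathbb E_t$ for expectation given the history before $\mathcal B_t$ is drawn. Put $h_t=\tau_{t+1}-\tau_t=\gamma_t\alpha_t\Gamma(\theta_t)$. The positive constants $c,C$ may change between lines. We omit the time index in one-step calculations.

## A Norm Estimates

**Proof of Lemma 1.** By scale invariance, each block of a gradient is orthogonal to the same block of the point where it is evaluated. Hence $u^j\perp w^j$, so the perturbation shortens no block. Also

$$\langle w^j_{t+1},\,w^j_t+\rho_tu_t^j\rangle=q\|w_t^j\|^2>0,$$

so $w_{t+1}\in\Omega$. Gradients are homogeneous of degree $-1$, which gives the first identity in (5). The second follows by squaring and using $\langle\theta+\alpha u,v\rangle=0$. ∎

To control individual blocks, define

$$\underline r_t=\min_j\|w_t^j\|,\qquad \underline\alpha_t=\frac{\rho_t}{\underline r_t},\qquad \underline\gamma_t=\frac{\eta}{q\underline r_t^2},\qquad U_t=\sum_j\|w_t^j\|^{-2}.$$

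Let $K\ge1$ bound the gradients and Hessians of all batch losses on the product of the unit spheres of the blocks. By scale invariance, the same bound holds wherever all block norms are at least one.

**Lemma 2.** Under Assumptions 1 and 2, there are $a_0,c_0>0$, depending only on the losses and $b$, and random variables $Z_t$ determined at step $t$ with $|Z_t|\le1$ and $\mathbb E_tZ_t\ge c_0$, such that

$$
q^2U_{t+1}\le U_t\big(1-\underline\alpha_t\min\{1,\underline\gamma_t\}Z_t\big)\qquad\text{whenever }\underline\alpha_t\le a_0. \tag{15}
$$

*Proof.* Define

$$\vartheta^j=\frac{w^j}{\|w^j\|},\qquad a^j=\frac{\rho_t u^j}{\|w^j\|},\qquad \gamma^j=\frac{\eta}{q\|w^j\|^2},$$

and let $G=\nabla\mathcal L_{\mathcal B}(\vartheta)$ and $W=\nabla\mathcal L_{\mathcal B}(\vartheta+a)$. The calculation of Lemma 1, applied to one block, gives

$$\|w_{t+1}^j\|^2=q^2\|w_t^j\|^2(1+\psi_j),\qquad \psi_j=2\gamma^j\langle a^j,W^j\rangle+(\gamma^j)^2\|W^j\|^2.$$

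We have $\|a\|\le\underline\alpha$ and $\|W-G\|\le K\underline\alpha$. Since $a^j$ is a nonnegative multiple of $G^j$,

$$\psi_j\ge2\gamma^j\|a^j\|\big(\|G^j\|-K\underline\alpha\big).\tag{16}$$

Also $\psi_j=\|a^j+\gamma^jW^j\|^2-\|a^j\|^2\ge-\underline\alpha^2$. Together these bounds give $\psi_j\ge-2K\underline\alpha^2\min\{1,\underline\gamma\}$ for every $j$.

Let $j_*$ index a shortest block. By Assumption 2 and compactness, there are fixed $g_0,p_0\in(0,1]$ such that the event $A_t=\{\|G^{j_*}\|\ge g_0\}$ has conditional probability at least $p_0$. Since $\|\nabla\mathcal L_{\mathcal B}(w)\|\le K/\underline r$, on $A_t$ we have $\|a^{j_*}\|\ge\underline\alpha g_0/K$. If $Ka_0\le g_0/2$, then (16) gives $\psi_{j_*}\ge\underline\gamma\,\underline\alpha g_0^2/K$ on $A_t$.

Block $j_*$ contributes at least $U_t/m$ to $U_t$. For small $a_0$, it follows that

$$\frac{q^2U_{t+1}}{U_t}\le1-\underline\alpha\min\{1,\underline\gamma\}\Big(\frac{g_0^2}{2Km}\mathbf 1_{A_t}-4K\underline\alpha\Big).$$

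Take $Z_t=\frac{g_0^2}{2Km}(\mathbf 1_{A_t}-p_0/2)$, and decrease $a_0$ until $4Ka_0\le g_0^2p_0/(4Km)$. ∎

## B One-Step Expansions and Error Control

Fix a compact set $\mathcal K\subset\mathbb S$ on which $\Gamma>0$. Constants may depend on $\mathcal K$. We write $\mathsf n_t$ for any *negligible term*, meaning a term of the form

$$\mathsf n_t=\zeta_t+O(\gamma_t\alpha_t^2+\gamma_t^2),\qquad \mathbb E_t\zeta_t=0,\qquad |\zeta_t|\le C\gamma_t.$$

Vectors are treated coordinatewise. Each expansion below holds under a condition that is decided before $\mathcal B_t$ is drawn. At other steps we set $\mathsf n_t=\zeta_t=0$.

A *tube* is a sufficiently small compact neighborhood in $\mathbb S$ of a compact subset of $\mathcal M$. The nearest-point projection $\pi$ onto $\mathcal M$ is smooth on an ambient neighborhood of the tube. On $\mathcal M$, its derivative is the orthogonal projection onto the tangent space. Since $\mathcal M$ lies in the sphere, $\pi$ is invariant under positive rescaling. Put $D_t=\theta_t-\bar\theta_t$ and $d_t=\|D_t\|$.

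**Lemma 3.** If $\theta_t\in\mathcal K$ and $\alpha_t,\gamma_t$ are below a small constant, then

$$\theta_{t+1}-\theta_t=-\gamma_t\nabla\mathcal L(\theta_t)+O(\gamma_t\alpha_t)+\mathsf n_t,\tag{17}$$

$$\log\frac{r_{t+1}}{qr_t}=h_t+\mathsf n_t,\tag{18}$$

$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\tfrac12\gamma_t\|\nabla\mathcal L(\theta_t)\|^2+\mathsf n_t.\tag{19}$$

If $\theta_t$ also lies in a tube of a regular manifold, then for each smooth function $\phi$ on $\mathcal M$,

$$\phi(\bar\theta_{t+1})-\phi(\bar\theta_t)=-h_t\langle\nabla_{\mathcal M}\phi,\nabla_{\mathcal M}\log\sigma\rangle(\bar\theta_t)+O\big(\gamma_t\|\nabla\mathcal L(\theta_t)\|^2\big)+\mathsf n_t.\tag{20}$$

*Proof.* Write $\nabla\mathcal L_{\mathcal B}(\theta)=\nabla\mathcal L(\theta)+\xi$, where $\xi$ is bounded and centered. Taylor expansion gives

$$v=\nabla\mathcal L(\theta)+\xi+\alpha H_{\mathcal B}(\theta)u+O(\alpha^2).\tag{21}$$

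For a smooth function $F$ that is invariant under positive rescaling, (5) gives

$$F(\theta_{t+1})=F(\theta)-\gamma\langle\nabla F(\theta),v\rangle+O(\gamma^2\|v\|^2).\tag{22}$$

Applying this to the coordinates of $w/\|w\|$ proves (17). Applying it to $\mathcal L$ proves (19), because $C\alpha\|\nabla\mathcal L\|\le\frac12\|\nabla\mathcal L\|^2+\frac12C^2\alpha^2$. Equation (18) follows from (5) and $\langle u,v\rangle=\|\nabla\mathcal L_{\mathcal B}(\theta)\|+O(\alpha)$.

For (20), take $F=\phi\circ\pi$, so that $\nabla F(\theta)=\nabla_{\mathcal M}\phi(\bar\theta)+O(d)$. We have $\nabla\mathcal L(\theta)=H(\bar\theta)D+O(d^2)$, and $H(\bar\theta)$ annihilates tangent vectors. Hence $\langle\nabla F,\nabla\mathcal L\rangle=O(d^2)$. Moreover, $D\perp T_{\bar\theta}\mathcal M$ and $\langle D,\bar\theta\rangle=-d^2/2$. The kernel condition therefore gives $d\le C\|\nabla\mathcal L(\theta)\|$.

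For every batch, we claim that

$$\langle\nabla F(\theta),H_{\mathcal B}(\theta)u\rangle=\big\langle\nabla_{\mathcal M}\phi,\nabla_{\mathcal M}\|\nabla\mathcal L_{\mathcal B}\|\big\rangle(\bar\theta)+O(d).$$

If the batch gradient never vanishes on $\mathcal M$, then $H_{\mathcal B}u=\nabla\|\nabla\mathcal L_{\mathcal B}\|$ is smooth in the tube, and the claim follows. If it vanishes identically on $\mathcal M$, then $H_{\mathcal B}(\bar\theta)$ annihilates tangent vectors, and both sides are $O(d)$.

The main term on the right has conditional mean $\Gamma(\bar\theta)\langle\nabla_{\mathcal M}\phi,\nabla_{\mathcal M}\log\sigma\rangle$. Insert these estimates into (21) and (22). Using $\Gamma(\bar\theta)=\Gamma(\theta)+O(d)$ and $\alpha d\le\alpha^2+d^2$ gives (20). ∎

**Lemma 4.** Consider finitely many negligible sequences.

(i) Their series converge almost surely on the event $\sum_t(\gamma_t\alpha_t^2+\gamma_t^2)<\infty$.

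(ii) For each $\omega>0$ there is $c>0$ such that the following holds for all small $\varepsilon'>0$. Let $\nu$ be the first time at which

$$\theta_t\notin\mathcal K,\qquad\text{or}\qquad\max\{\alpha_t,\gamma_t/\alpha_t\}>\varepsilon',\qquad\text{or}\qquad\tau_t>e^{c/\varepsilon'}.$$

With probability at least $1-e^{-c/\varepsilon'}$, each sequence satisfies

$$\Big|\sum_{k=s}^{t-1}\mathsf n_k\Big|\le\omega(1+\tau_t-\tau_s)\qquad\text{for all }s\le t\le\nu.\tag{23}$$

*Proof.* A martingale with bounded increments converges almost surely where its conditional variances are summable. This proves (i).

For (ii), set $\zeta_k=0$ for $k\ge\nu$. Before $\nu$ we have $\gamma_k\alpha_k^2+\gamma_k^2\le C\varepsilon'h_k$. The remainders therefore contribute at most $\frac\omega2(\tau_t-\tau_s)$ for small $\varepsilon'$.

Let $s_j$ be the first time the clock is at least the integer $j$. By Hoeffding's lemma, for each real $a$,

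$$\exp\Big(a\sum_{k=s_j}^{t-1}\zeta_k-Ca^2\varepsilon'(\tau_t-\tau_{s_j})\Big),\qquad t\ge s_j,$$

is a supermartingale. Take $a=\pm\omega/(8C\varepsilon')$. The maximal inequality shows that, outside an event of probability $2e^{-\omega^2/(64C\varepsilon')}$,

$$\Big|\sum_{k=s_j}^{t-1}\zeta_k\Big|\le\frac\omega8(1+\tau_t-\tau_{s_j})\qquad\text{for all }t\ge s_j.$$

Take a union bound over the sequences and over $j\le e^{c/\varepsilon'}$, with $c=\omega^2/(192C)$. For $s<t\le\nu$, subtract the two sums starting at $s_j$ with $j=\lfloor\tau_s\rfloor$. Their difference is at most $\frac\omega2(1+\tau_t-\tau_s)$. ∎

## C Proof of Theorem 1

**(a)** Let $N$ be the first time that $\underline r_t<\rho_+/a_0$. By Lemma 2, $U_{t\wedge N}$ is a nonnegative supermartingale. Thus

$$\mathbb P(N<\infty)\le\frac{U_0\rho_+^2}{a_0^2}\le\frac{m\rho_+^2}{a_0^2\underline r_0^2}.$$

Its total expected decrease is at most $U_0$, so $\sum_{t<N}U_t\underline\alpha_t\min\{1,\underline\gamma_t\}$ is finite almost surely. The summand is at least $\rho_-\underline r_t^{-3}\min\{1,\eta\underline r_t^{-2}\}$. Hence $\underline r_t\to\infty$ almost surely on $\{N=\infty\}$.

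**(b)** On $\mathcal G$, Lemma 2 eventually applies with $\underline\gamma_t\le1$. Convexity of $x\mapsto x^{-3/2}$ then gives

$$U_{t+1}^{-3/2}\ge U_t^{-3/2}+\tfrac32\eta\rho_t(\underline r_t^2U_t)^{-3/2}Z_t.$$

The coefficient of $Z_t$ is determined by the past and lies between positive constants, since $1\le\underline r_t^2U_t\le m$. The strong law for bounded martingale differences gives $\underline r_t^3\ge U_t^{-3/2}\ge ct$ eventually. By Lemma 1,

$$r_{t+1}^2-r_t^2\le\frac{2\eta\rho_+K}{\underline r_t}+\frac{\eta^2K^2}{\underline r_t^2},$$

so $r_t^3\le Ct$ eventually. Both constants are deterministic. Therefore $\theta_t$ eventually stays in a deterministic compact set $\mathcal K\subset\mathbb S$, and

$$\gamma_t\asymp t^{-2/3},\qquad\alpha_t\asymp t^{-1/3},\qquad h_t\asymp t^{-1}.$$

Lemma 4(i) now applies. Since $\mathcal L$ is bounded on $\mathcal K$, (19) shows that $\mathcal L(\theta_t)$ converges and

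$$\sum_t\gamma_t\|\nabla\mathcal L(\theta_t)\|^2<\infty.\tag{24}$$

The increments of $\|\nabla\mathcal L(\theta_t)\|^3$ are $O(\gamma_t\|\nabla\mathcal L(\theta_t)\|^2+\gamma_t^3)$, so this sequence converges. Its limit is zero by (24) and $\sum_t\gamma_t=\infty$.

Finally, (5) gives $r_{t+1}^3-r_t^3=3\eta\rho_t\|\nabla\mathcal L_{\mathcal B_t}(\theta_t)\|+O(1/r_t)$. The strong law and (2) yield

$$r_t^3=\frac{3\eta}{\sqrt b}\sum_{k<t}\rho_k\sigma(\theta_k)+o(t).$$

Together with $r_t^3\ge ct$ and (4), this proves (6).

**(c)** The limit set is a compact subset of $\mathcal M$. By taking a countable exhaustion of $\mathcal M$, we may assume that $\theta_t$ eventually stays in one fixed tube. The errors in (20) form a convergent series by (24) and Lemma 4(i).

Taking $\phi=\log\sigma$ shows that $\log\sigma(\bar\theta_t)$ converges and that

$$\sum_th_t\|\nabla_{\mathcal M}\log\sigma(\bar\theta_t)\|^2<\infty.$$

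Next take $\phi=\|\nabla_{\mathcal M}\log\sigma\|^2$. Its drift in (20) is $O(h_t\phi)$, which is summable, so $\phi(\bar\theta_t)$ converges. The limit is zero because $\sum_t h_t=\infty$. Since $d_t\to0$, the claims about limit points follow.

For constant $\rho$, we obtain $r_t^3\sim3\eta\rho\sigma_\infty t/\sqrt b$ and $h_t\sim1/(3t)$. Applying (20) to the coordinate functions proves (7). ∎

## D Proof of Theorem 2

**Step 1: the law up to the stopping time.** This step applies to any compact $\mathcal K\ni\theta_0$ on which $\Gamma>0$. Set

$$c_1^3=\tfrac14\min\{1,\min_{\mathcal K}\Gamma\},\qquad \varepsilon'=2\varepsilon/c_1.$$

Choose $\omega\le1/3$ small in terms of $\delta$, then choose $\varepsilon_0$ small in terms of $\omega$. Work on the event (23). Note that $1-q=\eta\mu\le\eta\rho_-/\bar r^3\le\varepsilon^3$.

Summing (18) proves (10) for $t\le\nu$. Put $R_t=q^{-3t}r_t^3$ and, for $k\le t\le\nu$, put $\Delta_k=\tau_t-\tau_k$. The same summation gives

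$$\big|\log(R_k/R_t)+3\Delta_k\big|\le3\omega(1+\Delta_k).\tag{25}$$

Consequently $R_k/R_t\le e^{1-2\Delta_k}$ and

$$|R_k/R_t-e^{-3\Delta_k}|\le C\omega(1+\Delta_k)e^{-2\Delta_k}.$$

Since $h_k\le C\varepsilon^3$, comparison with an integral gives $e^{-3\tau_t}+3\sum_{k<t}h_ke^{-3\Delta_k}=1+O(\varepsilon^3)$. Therefore

$$R_0+3\sum_{k<t}h_kR_k=(1+O(\omega))R_t.$$

By definition, $h_kR_k=\eta\rho_k\Gamma(\theta_k)q^{-3k-1}$. We conclude that

$$(1+O(\omega))\,r_t^3=q^{3t}r_0^3+3\eta\sum_{k<t}q^{3(t-k)}\rho_k\Gamma(\theta_k).\tag{26}$$

By (2), replacing $\Gamma$ by $\sigma/\sqrt b$ causes a relative error of at most

$$C\sum_{k<t}h_k\|\nabla\mathcal L(\theta_k)\|e^{-2\Delta_k}\le C\sqrt\varepsilon\sum_{k<t}\big(h_k+\gamma_k\|\nabla\mathcal L(\theta_k)\|^2\big)e^{-2\Delta_k},$$

where we used $h_k\le C\varepsilon\gamma_k$. By (19) and (23), the terms in parentheses sum to at most $C$ over each unit interval of the clock. The error is thus $O(\sqrt\varepsilon)$, which proves (9) for $t\le\nu$.

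**Step 2: the effective parameters stay small.** If $\mu>0$, then $3\eta\sum_{k<t}q^{3(t-k)}\ge q^3(1-q^{3t})/\mu$. With $q^3\ge1/2$ and $\omega$ small, (26) gives $r_t\ge c_1\bar r$. For $\mu=0$, the same bound follows from the initial term. Hence $\max\{\alpha_t,\gamma_t/\alpha_t\}\le\varepsilon'$ for all $t\le\nu$, and the second stopping condition does not occur.

Moreover, $\nu<\infty$. Otherwise the clock would be bounded, and so would $R_t$ by (25). This is impossible because every term $h_kR_k$ is at least $\eta\rho_-\min_{\mathcal K}\Gamma$.

**Step 3: confinement.** Let $F(\theta)=\log\sum_j\|\theta^j\|^{-2}$, so that $F(\theta_t)=\log(U_tr_t^2)$. Choose

$$F_0=\max\{F(\theta_0),\log(3Km/c_0)\},\qquad\mathcal K=\{\theta\in\mathbb S:F(\theta)\le F_0+1\}.$$

This set is compact, and $\Gamma>0$ on it by Assumption 2. Put $\chi=r_t/\underline r_t$. Then $\chi^2\le e^{F(\theta_t)}\le m\chi^2$, $\Gamma(\theta_t)\le K\chi$, $\underline\alpha=\chi\alpha$, and $\underline\gamma=\chi^2\gamma$. For $t<\nu$ and small $\varepsilon$, (15) and (18) give

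$$F(\theta_{t+1})-F(\theta_t)\le\gamma_t\alpha_t\big(2\Gamma(\theta_t)-c_0\chi^3\big)+\mathsf n_t.$$

We include this negligible sequence in (23). If $F(\theta_t)\ge F_0$, then $c_0\chi^3\ge3K\chi$, and the right side is at most $-h_t+\mathsf n_t$.

Suppose $F(\theta_t)>F_0$ at some $t\le\nu$. Let $s-1$ be the last earlier time with $F\le F_0$. A step changes $F$ by $O(\gamma)$, so $F(\theta_s)\le F_0+\frac12$. By (23),

$$F(\theta_t)\le F_0+\tfrac12-(\tau_t-\tau_s)+\omega(1+\tau_t-\tau_s)\le F_0+1.$$

Thus the first stopping condition does not occur either, and $\tau_\nu>e^{c/\varepsilon'}$. Renaming $c$ completes the proof. ∎

## E Proofs of Theorem 3 and the Corollaries

We use the following standard consequence of the discrete Grönwall inequality. Let $V$ be bounded and Lipschitz, let $\dot z=V(z)$, and let $z_{k+1}=z_k+a_kV(z_k)+e_k$ with $a_k\ge0$ and $\sum_{k<t}a_k\le T$. Then

$$\Big\|z_t-z\Big(\sum_{k<t}a_k\Big)\Big\|\le C_T\Big(\|z_0-z(0)\|+\max_{k<t}a_k+\max_{s\le t}\Big\|\sum_{k<s}e_k\Big\|\Big).\tag{27}$$

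We apply it to bounded Lipschitz extensions of our vector fields from compact sets.

**Proof of Theorem 3.** Let $Y$ be the gradient flow from $\theta_0$. It stays in $\mathbb S$. Choose a compact neighborhood $\mathcal M_0$ in $\mathcal M$ of $X([0,T])$ for part (a), or of the closure of the whole curve for part (b).

We have $\Gamma>0$ on $\mathcal M_0$. The same holds along $Y$, because $\Gamma\ge\|\nabla\mathcal L\|$ and a nonconstant gradient flow meets no critical point in finite time. Let $\mathcal K$ be a compact neighborhood of both sets on which $\Gamma>0$, and fix a tube around $\mathcal M_0$ inside $\mathcal K$.

Steps 1 and 2 of Section D apply to this $\mathcal K$. We work on the event (23) for the sequences in (17)–(20), with $\phi$ ranging over the coordinate functions. We choose a small $\omega_1$, then $\omega\le\omega_1$, and then $\varepsilon_0$.

*Approach to the manifold.* Choose $S$ such that $\|Y(s)-X_0\|\le\omega_1/2$ for $s\ge S$. Let $t_1$ be the first time that $\sum_{k<t}\gamma_k\ge S$. Up to $t_1\wedge\nu$, the clock is $O(\varepsilon(S+1))$, and the accumulated error in (17) is $O(\omega+\varepsilon(S+1))$. For small $\omega$ and $\varepsilon$, (27) keeps $\theta_t$ within $\omega_1/2$ of $Y(\sum_{k<t}\gamma_k)$. No stopping condition can occur during this phase. Since $\nu<\infty$, we obtain

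$$t_1<\nu,\qquad\|\theta_{t_1}-X_0\|\le\omega_1,\qquad\tau_{t_1}\le\omega_1.$$

*Distance from the manifold.* Consider times from $t_1$ up to and including $\nu$ or the first exit from the tube, whichever comes first. Put $\Lambda_t=\mathcal L(\theta_t)-\mathcal L(X_0)$. Since $\mathcal M$ is a regular manifold of minima, $\Lambda_t\asymp d_t^2$ and $\|\nabla\mathcal L(\theta_t)\|^2\ge c\Lambda_t$. Equations (19) and (23) give

$$\Lambda_t+\frac12\sum_{k=s}^{t-1}\gamma_k\|\nabla\mathcal L(\theta_k)\|^2\le\Lambda_s+\omega(1+\tau_t-\tau_s).\tag{28}$$

Initially $\Lambda_{t_1}\le C\omega_1^2\le\omega_1$. Whenever $\Lambda_k>\omega_1$,

$$\tfrac12\gamma_k\|\nabla\mathcal L(\theta_k)\|^2\ge c\omega_1h_k/\varepsilon\ge\omega h_k.$$

Each excursion above $\omega_1$ starts below $2\omega_1$. Applying (28) from its first step gives $\Lambda_t\le3\omega_1$ throughout. A second use of (28) yields

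$$d_t\le C\sqrt{\omega_1},\qquad\sum_{k=s}^{t-1}\gamma_k\|\nabla\mathcal L(\theta_k)\|^2\le8\omega_1(1+\tau_t-\tau_s).\tag{29}$$

*Motion along the manifold.* By (20), (23), and (29),

$$\bar\theta_{k+1}=\bar\theta_k-h_k\nabla_{\mathcal M}\log\sigma(\bar\theta_k)+e_k,\qquad\Big\|\sum_{k=s}^{t-1}e_k\Big\|\le C\omega_1(1+\tau_t-\tau_s).\tag{30}$$

Equation (27) gives $\|\bar\theta_t-X(\tau_t)\|\le C_T\omega_1$ while $\tau_t\le T$. For small $\omega_1$, this and (29) rule out an exit from the tube during that period, and they imply (12). Part (a) follows.

*Long times.* We may assume that the $\delta$-neighborhood of $\theta^*$ in $\mathcal M$ lies in $\mathcal M_0$. The point $\theta^*$ is asymptotically stable for (11). Hence there are $\delta'<\delta/4$ and $T_1\ge1$ such that every solution starting within $\delta'$ of $\theta^*$ stays within $\delta/4$, and is within $\delta'/2$ from time $T_1$ onward. Enlarge $T_1$ so that $X$ is also within $\delta'/2$ from time $T_1$ onward.

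Divide the steps after $t_1$ into consecutive intervals of clock length between $T_1$ and $T_1+1$. Choose $\omega_1$ so that the error given by (27) and (30) on each interval is at most $\delta'/2$. On the first interval, compare with $X$. On each later interval, compare with the solution started at the current $\bar\theta$. By induction, $\bar\theta$ is within $\delta'$ of $\theta^*$ at the end of every interval, and within $3\delta/8$ throughout all intervals after the first. Together with (29), this rules out exits and proves (12) up to $\nu$. Hence $\tau_\nu>e^{c/\varepsilon'}$.

*The formula for $\lambda_{\max}$.* Apply what we have proved with a smaller tolerance. There is a fixed $T_2$ after which $\theta_k$ is as close to $\theta^*$ as required. By (25), the initial term of (26) and the terms with $\tau_k\le T_2$ contribute at most $Ce^{-2(\tau_t-T_2)}r_t^3$. This remains true if $\Gamma(\theta_k)$ is replaced by $\Gamma(\theta^*)$, since $\Gamma$ lies between positive constants on $\mathcal K$. For $\tau_t\ge T_0$ with $T_0$ large, $r_t^3$ therefore equals $3\eta\rho\,t_\mu\,\sigma(\theta^*)/\sqrt b$ to the required relative accuracy. Equation (13) follows from (4), continuity, and $\lambda_{\max}(\theta^*)>0$. ∎

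**Proof of Corollary 1.** For each fixed radius, $\varepsilon\to0$ as $r_0\to\infty$ and $\mu\to0$. Put $Q_t=\eta r_0^{-3}\sum_{k<t}q^{-3k}$. By (26), $R_t/R_0\asymp1+Q_t$ in every run up to its stopping time. Equation (25) then gives

$$c\log(1+Q_t)-C\le\tau_t\le C\log(1+Q_t)+C.$$

Choose the first $t$ at which $Q_t$ exceeds a large constant $Q$. Since $Q_{t+1}=q^{-3}Q_t+\eta r_0^{-3}$, we have $Q_t\le2Q+1$. For large $Q$ and small $\varepsilon$, all clocks at this step lie in $[T_0,e^{c/\varepsilon}]$. Apply (13) with a tolerance small enough to separate the numbers $\rho_i^{-2/3}$, and take a union bound over the runs. ∎

**Proof of Corollary 2.** Fixed-norm SAM has the same direction update, with $\gamma=\eta/r_0^2$ and $\alpha=\rho/r_0$. Thus (17), (19), and (20) hold. The second stopping condition never occurs, and $h_t\ge c\eta\rho/r_0^3$ before $\nu$. The proof of (12) applies unchanged and gives the first step bound.

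For ordinary SAM with $\mu=0$, (25) gives $R_k\ge r_0^3e^{2\tau_k-1}$. Therefore

$$C\eta\rho\,t\ge\sum_{k<t}h_kR_k\ge c\,r_0^3(e^{2\tau_t}-1),$$

which gives the second bound. ∎

## F Proof of Theorem 4

Constants in this section may depend on $\eta$ and $\rho$ unless stated otherwise. Thus $\gamma\asymp r^{-2}$ and $\alpha\asymp r^{-1}$. Fix a thin tube of $\mathcal M$, and consider steps in this tube with $r$ sufficiently large.

**Norm.** On $\mathcal M$, $H_{\mathcal B}=\frac1b\sum_{i\in\mathcal B}\nabla f_i\nabla f_i^\top$. This matrix annihilates tangent vectors, and $\ker H=T_\theta\mathcal M\oplus\mathbb R\theta$. By linear independence, the unit vector $u$ is within $O(d)$ of the range of $H_{\mathcal B}(\bar\theta)$. Hence $c\le\kappa\le C$, with constants independent of $\eta$ and $\rho$. Taylor expansion gives

$$v=H_{\mathcal B}(\bar\theta)(D+\alpha u)+\tfrac{\alpha^2}2\nabla^3\mathcal L_{\mathcal B}(\bar\theta)[u,u]+O(d^2+\alpha d+\alpha^3),\tag{31}$$

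$$\langle u,v\rangle=\|\nabla\mathcal L_{\mathcal B}(\theta)\|+\alpha\kappa+O(\alpha^2).$$

In particular, $\|v\|=O(d+\alpha)$ and $\langle u,v\rangle\ge c\alpha$. Equation (5) yields

$$r_{t+1}^4\ge r_t^4+c,\qquad \frac{r_{t+1}}{r_t}\le1+Cr_t^{-3},\qquad r_{t+1}^4-r_t^4=4\eta\rho^2\kappa_t+O(r_td_t+r_t^{-1}).\tag{32}$$

**Distance.** Since $\|\theta-\gamma v\|\ge1$ and projection onto the unit ball is nonexpansive, $d_{t+1}\le\|D-\gamma v\|$. Moreover,

$$\mathbb E_t[D^\top H_{\mathcal B}(\bar\theta)D]\ge cd^2,\qquad\langle H_{\mathcal B}(\bar\theta)D,u\rangle=\|\nabla\mathcal L_{\mathcal B}(\theta)\|+O(d^2)\ge-Cd^2.$$

By (31) and Young's inequality, $\mathbb E_t\langle D,v\rangle\ge cd^2-C\alpha^4$. Expanding the square, and then using (32), gives

$$\mathbb E_td_{t+1}^2\le(1-cr_t^{-2})d_t^2+Cr_t^{-6},\tag{33}$$

$$\mathbb E_t[r_{t+1}d_{t+1}^2]\le r_td_t^2-c\,d_t^2/r_t+Cr_t^{-5}.\tag{34}$$

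Start at a deterministic time $s$ at which $\theta_s$ is in the tube and $r_s$ is large, and stop at the first exit. Before the exit, $r_t^4\ge r_s^4+c(t-s)$. The last terms in (33) and (34) are therefore bounded by sequences that are known at time $s$ and have sums $O(r_s^{-2})$ and $O(r_s^{-1})$. Adding their tail sums produces nonnegative supermartingales. Almost surely on the event of no exit, $r_td_t^2$ is bounded and

$$\sum_t\frac{d_t^2}{r_t}<\infty,\qquad\sum_t\frac{d_t}{r_t^3}\le\sum_t\Big(\frac{d_t^2}{r_t}+r_t^{-5}\Big)<\infty.\tag{35}$$

A countable union over $s$ and over tubes covers the event in the theorem.

If $\mathcal M$ is compact, take a tube around all of it and $s=0$. The maximal inequality applied to (33) bounds the exit probability by $C(d_0^2+r_0^{-2})$. Without an exit, $r_t\to\infty$ and $d_t\to0$. This proves the final assertion of the theorem.

**Part (a).** By (35) and Kronecker's lemma, $\sum_{k<t}r_kd_k=o(r_t^4)$. Also $\sum_{k<t}r_k^{-1}=o(t)=o(r_t^4)$. Summing (32) gives $r_t^4\sim4\eta\rho^2\sum_{k<t}\kappa_k$, which proves (14). It also gives

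$$\gamma_t\alpha_t^2=\frac{1+o(1)}{4\sum_{k<t}\kappa_k}.\tag{36}$$

**Part (b).** Apply (22) to $\phi\circ\pi$ and use (31). Since $H_{\mathcal B}(\bar\theta)$ annihilates tangent vectors,

$$\phi(\bar\theta_{t+1})-\phi(\bar\theta_t)=-\frac{\gamma_t\alpha_t^2}2\nabla^3\mathcal L_{\mathcal B_t}(\bar\theta_t)[u_t,u_t,\nabla_{\mathcal M}\phi]+O\Big(\frac{d_t^2}{r_t^2}+\frac{d_t}{r_t^3}+r_t^{-5}\Big).\tag{37}$$

The remainder is summable by (35). By (36), the main term is eventually at most $C/t$ in absolute value, with $C$ independent of $\eta$ and $\rho$. Summing for the coordinate functions and using $d_t\to0$ proves (b).

**Part (c).** For $\mathcal B=\{i\}$, we have $u=\pm\nabla f_i(\bar\theta)/\|\nabla f_i(\bar\theta)\|+O(d)$. Hence $\kappa=\|\nabla f_i(\bar\theta)\|^2+O(d)$. Differentiating $\nabla^2\ell_i=\nabla f_i\nabla f_i^\top$ along $\mathcal M$ gives

$$\nabla^3\ell_i(\bar\theta)[u,u,\nabla_{\mathcal M}\phi]=\big\langle\nabla_{\mathcal M}\|\nabla f_i\|^2,\nabla_{\mathcal M}\phi\big\rangle(\bar\theta)+O(d).$$

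On $\mathcal M$, the average of $\|\nabla f_i\|^2$ over $i$ is $\operatorname{Tr}H$. The centered part of the main term in (37) is $O(1/t)$, so its series converges almost surely. Up to a convergent series, the increment in (37) is therefore

$$-\tfrac12\gamma_t\alpha_t^2\,\langle\nabla_{\mathcal M}\operatorname{Tr}H,\nabla_{\mathcal M}\phi\rangle(\bar\theta_t),\qquad\gamma_t\alpha_t^2\asymp1/t.$$

As in the proof of Theorem 1(c), take first $\phi=\operatorname{Tr}H$ and then $\phi=\|\nabla_{\mathcal M}\operatorname{Tr}H\|^2$. This shows that the trace converges to some $\Theta>0$ and that its gradient on $\mathcal M$ tends to zero. The strong law gives $\sum_{k<t}\kappa_k\sim t\Theta$. Substituting into (36) gives the drift $-\frac{1+o(1)}{8t}\nabla_{\mathcal M}\log\operatorname{Tr}H$. ∎
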